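\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ec}{\mathbb E^{\circ}}
\newcommand{\Y}{\boldsymbol Y}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\top}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Dd}{\mathcal D}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Div}{Div}

\title{Fisher, Wilks, and Bernstein--von Mises Theorems\\ up to the consistency threshold for prior-typical parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

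\begin{document}
\maketitle

\begin{abstract}
In a smooth model with $p$ parameters and $n$ i.i.d.\ observations, the Laplace approximation of the posterior can fail unless $p^2/n$ is small, and the Wilks Theorem can fail unless $p^3/n^2$ is small. We show that Bayesian and frequentist inference nevertheless agree as long as $p/n$ is small, outside a set of true parameters of small prior mass. This holds for general regular families and general smooth priors, without bias correction. The posterior mean of a smooth functional is efficient, and the Bernstein--von Mises Theorem holds in total variation for a $k$-dimensional target when $kp/n$ is small. Credible ellipsoids built from the first two posterior moments, likelihood sets, and highest posterior density sets have asymptotically exact frequentist coverage. Finally, the posterior law and the sampling law of any Lipschitz function of the estimation error agree, with no Gaussian approximation involved. The condition ``$p/n$ is small'' is sharp, and the exceptional set cannot be removed.
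\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62F15. Secondary 62F25, 62F12.

\section{Introduction}

The Fisher, Wilks, and Bernstein--von Mises (BvM) Theorems imply that in a regular parametric model the usual credible sets are also confidence sets. Spokoiny \cite{Sp} asked for the \emph{critical dimension} of these results: how large may the number of parameters $p$ be for a given sample size $n$? For i.i.d.\ data he proved consistency when $p/n$ is small, the Fisher expansion when $p^2/n$ is small, and the Wilks and BvM results when $p^3/n$ is small. For credible sets computed from the posterior mean and covariance, his bound needs $p^4/n$ small.

The thresholds of the classical approximations are now well understood. Katsevich \cite{Ka1} proved the BvM Theorem under ``$p^2/n$ small'' for generalized linear and multinomial models, up to model-dependent factors. This order is sharp for the Laplace approximation \cite{Ka2}. The $\chi^2$ approximation of the likelihood ratio extends to $p=o(n^{2/3})$ in exponential families \cite{Po}; see \cite{CPZ,NSSU} for recent work. Larger dimensions are accessible in linear models \cite{Bo,YK}. With sufficiently many derivatives, the posterior admits explicit non-Gaussian approximations for $p\le n^{a}$ and any $a<1$ \cite{KK}, but these do not address coverage. In some models a correction of the functional restores the semiparametric BvM result \cite{Ro}.

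The obstructions are real. Section~\ref{Scrit} recalls a regular model in which the maximum likelihood estimator (MLE) violates the Fisher expansion at every parameter value once $p\gg n^{1/2}$, and the Wilks Theorem once $p\gg n^{2/3}$. This paper shows that the uncorrected posterior is not subject to these thresholds, apart from an exceptional set of true parameters of small prior mass. Its critical dimension is the one for consistency, $p=o(n)$.

The set-up is as follows. The data $\Y=(Y_1,\dots,Y_n)$ are i.i.d.\ from $P_\theta$, where $\theta$ belongs to an open convex set $\Theta\subset\R^p$. The log-density $\ell(y,\theta)$ is finite and twice continuously differentiable in $\theta$. Put
\[
L(\theta)=\sum_{i=1}^n\ell(Y_i,\theta),\qquad F(\theta)=\Var_\theta\nabla\ell(Y_1,\theta),\qquad \xi(\theta)=\{nF(\theta)\}^{-1/2}\nabla L(\theta).
\]
The prior $\Pi$ has a density $\pi$, and $\Lambda=L+\log\pi$. We write $\P,\E$ for the joint law of $\vt\sim\Pi$ and $\Y\sim P_\vt^{\otimes n}$. Conditioning on $\vt=\theta$ gives the frequentist law $\P_\theta$. Conditioning on $\Y$ gives the posterior, with expectation $\Ec$, mean $m$, and covariance $\Sigma$.

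If $\mathcal C$ has posterior mass $1-\alpha$, then the coverage function $\theta\mapsto\P_\theta(\theta\in\mathcal C)$ has $\Pi$-average $1-\alpha$. This identity says little about coverage: the function might vanish on a set of prior mass $\alpha$ and equal one elsewhere. We prove that it is \emph{nearly constant}. Allowing an exceptional set of small prior mass goes back to Doob \cite{Do}. It is also the setting of the negative results of Cox \cite{Cox} and Freedman \cite{Fr}, who showed that in infinite dimension the Bayesian and frequentist probabilities disagree even when the truth is drawn from the prior. The closest predecessor of our results is Johnstone \cite{Jo}, who compared these probabilities by explicit computation for Gaussian sequence models of growing dimension with Gaussian priors. We treat general likelihoods and priors.

Several of our tools are known. Integration by parts under the posterior, and the role of a prior-weighted divergence as the posterior bias, appear in Rosa \cite{Ro}. The same divergence enters the multivariate van Trees inequality \cite{GL}. The use of a logarithmic Sobolev inequality for total variation bounds follows \cite{KGB,Ka1}. Treating the truth as a posterior draw is standard in Bayes-optimal inference \cite{Ba}, and leave-one-out methods for posteriors are developed in \cite{SS}. The additional point here is that, under the joint law, the bias terms responsible for the classical thresholds cancel. We obtain this from exact identities for the Fisher and Wilks expansions, and from two stability estimates for general Lipschitz statistics.

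Section~\ref{Smain} states the conditions and results and discusses examples and sharpness. Section~\ref{Sproofs} contains auxiliary results and the proofs. Two technical lemmas are given in the Appendix.

\section{Main results}\label{Smain}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_\op$ for the operator norm, and $\|X\|_q=(\E|X|^q)^{1/q}$. Throughout,
\[
(\log n)^2\le p\le n,\qquad \eps=\sqrt{p/n},\qquad \Theta\subset\{|\theta|\le n\}.
\]
A function of $\theta$ written without its argument is evaluated at $\vt$. A prime refers to the sample $\Y'=(Y_1,\dots,Y_{n-1})$: thus $\E'=\E(\cdot\mid\Y')$, $m'=\E'\vt$, and $\Lambda'=\Lambda-\ell(Y_n,\cdot)$.

\subsection{Conditions}

The conditions involve one constant $K\ge1$. Constants $C$ depend on $K$ only, and constants $C_q$ on $K$ and $q$ only.

\begin{description}
\item[$(ED)$] \emph{For all $\theta,\theta_1\in\Theta$ and all unit vectors $u,v$,}
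\[
\E_\theta\exp\{|u^\T\nabla\ell(Y_1,\theta)|/K\}\le2,\qquad
\E_\theta\exp\{|u^\T\nabla^2\ell(Y_1,\theta_1)v|/K\}\le2 .
\]
\item[$(\mathcal I)$] \emph{$F(\theta)\ge K^{-1}I_p$ on $\Theta$.}
\item[$(\Pi)$] \emph{The density $\pi\in C^2(\R^p)$ has compact support in $\Theta$, and for all $q\ge1$}
\[
\bigl\|\,|\nabla\log\pi|+\|\nabla^2\log\pi\|_\op\bigr\|_q\le Kq^Kp .
\]
\item[$(\mathcal L)$] \emph{There are a number $r\ge\eps$ and an estimator $\hat\theta=\hat\theta(\Y')$ such that the following holds with $\P$-probability at least $1-Ke^{-p/K}$: $|\hat\theta-\vt|\le r$, the density $\pi$ is positive on $U=\{\theta:|\theta-\hat\theta|<2r\}$, and the eigenvalues of $-\nabla^2\Lambda$ and $-\nabla^2\Lambda'$ lie in $[n/K,Kn]$ on $U$.}
\end{description}
These four conditions are assumed in all theorems. Theorem~\ref{TLip} uses one more.
\begin{description}
\item[$(\mathcal L_+)$] \emph{On the event in $(\mathcal L)$, also $\sup_{\theta\in U}|\nabla\ell(Y_n,\theta)|\le K\sqrt n$.}
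\end{description}

\begin{remark}
The conditions on the model are of the same type as in \cite{Sp}, except that we assume correct specification. They involve two derivatives, and concavity is needed only locally. The pilot $\hat\theta$ appears only in the proofs. The prior need not be adapted to the model, and it need not be locally flat: a gradient of size $p$ moves the posterior by $p/\sqrt n$ standard deviations. Proposition~\ref{Pex} derives $(\mathcal L)$ and $(\mathcal L_+)$ from conditions on a single observation.
\end{remark}

\subsection{The Fisher expansion and a BvM Theorem for a target parameter}

Let $\psi:\Theta\to\R^k$ be twice continuously differentiable, and suppose that $|\nabla(a^\T\psi)|\le K$ and $\|\nabla^2(a^\T\psi)\|_\op\le K$ for all unit $a\in\R^k$. Let $J$ be its $k\times p$ Jacobian. The efficient linearization and the efficient covariance are
\[
\breve\psi(\theta)=\psi(\theta)+J(\theta)\{nF(\theta)\}^{-1}\nabla L(\theta),\qquad \Gamma(\theta)=J(\theta)F(\theta)^{-1}J(\theta)^\T .
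\]
Denote the posterior law of $\psi$ by $\Pi_\psi(\cdot\mid\Y)$ and its mean by $\bar\psi$.

\begin{theorem}\label{TFisher}
It holds that
\begin{equation}\label{fisher}
\int\E_\theta\bigl|\sqrt n\{\bar\psi-\breve\psi(\theta)\}\bigr|^2\,\Pi(d\theta)\le C\,\frac{kp}{n}.
\end{equation}
If also $JJ^\T\ge K^{-1}I_k$ on $\Theta$, then
\begin{equation}\label{bvm}
\int\E_\theta\bigl\|\Pi_\psi(\cdot\mid\Y)-\mathcal N\bigl(\breve\psi(\theta),\Gamma(\theta)/n\bigr)\bigr\|_{TV}^2\,\Pi(d\theta)\le C\,\frac{kp}{n}.
\end{equation}
In that case, for $k=1$, the posterior $\alpha$-quantiles $\psi_\alpha$ satisfy
\begin{equation}\label{interval}
\int\sup_{0<\alpha<1}\bigl|\P_\theta\{\psi(\theta)\le\psi_\alpha\}-\alpha\bigr|\,\Pi(d\theta)\le C(p/n)^{1/3}.
\end{equation}
\end{theorem}

For $\psi(\theta)=\theta$ this gives the familiar condition ``$p^2/n$ small''. For a target of fixed dimension it only requires $p/n$ to be small, and there is no ``no-bias'' assumption.

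\subsection{The Wilks expansion and credible sets for the whole parameter}

Consider three functions with posterior mean zero:
\[
T_1(\theta)=(\theta-m)^\T\Sigma^{-1}(\theta-m)-p,\qquad T_2(\theta)=2\{\Ec L-L(\theta)\},\qquad T_3(\theta)=2\{\Ec\Lambda-\Lambda(\theta)\}.
\]

\begin{theorem}\label{TWilks}
For $j=1,2,3$ and every $q\ge1$,
\[
\Bigl(\int\E_\theta\bigl|T_j(\theta)-\{|\xi(\theta)|^2-p\}\bigr|^q\,\Pi(d\theta)\Bigr)^{1/q}\le C_q\,\frac{p}{\sqrt n}.
\]
\end{theorem}

Since $|\xi|^2$ fluctuates on the scale $\sqrt p$, the relative error is of order $\sqrt{p/n}$. Let $t_j(\alpha)$ be the posterior $(1-\alpha)$-quantile of $T_j$, and put
\[
\mathcal C_j(\alpha)=\{\theta:T_j(\theta)\le t_j(\alpha)\}.
\]
Here $\mathcal C_1$ is the elliptic credible set based on the first two posterior moments, $\mathcal C_2$ is a level set of the likelihood, and $\mathcal C_3$ is the highest posterior density set.

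\begin{theorem}\label{TCover}
Let $\delta=(p/n)^{1/4}+p^{-1/5}$. For $j=1,2,3$ and every $q\ge1$,
\[
\Bigl(\int\sup_{0<\alpha<1}\bigl|\P_\theta\{\theta\in\mathcal C_j(\alpha)\}-(1-\alpha)\bigr|^q\,\Pi(d\theta)\Bigr)^{1/q}\le C_q\,\delta .
\]
\end{theorem}

For example, let $p\asymp n^a$ with any $a\in(0,1)$. Then all three sets have coverage error at most $\sqrt\delta\to0$, at all levels, outside a set of parameters whose prior mass decreases faster than any power of $n$.

\begin{remark}
If the MLE $\tilde\theta$ exists, the case $j=2$ of Theorem~\ref{TWilks} says that
\[
2\{L(\tilde\theta)-L(\theta)\}-B\approx|\xi(\theta)|^2,\qquad B=2\{L(\tilde\theta)-\Ec L\}-p .
\]
Thus the posterior mean of the deviance supplies an additive Bartlett correction in the whole range $p=o(n)$. In fixed dimension, the link between the Bayesian and frequentist Bartlett corrections is due to Bickel and Ghosh \cite{BG}.
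\end{remark}

\subsection{A BvM Theorem without Gaussian approximation}

The classical theory shows that the posterior law and the sampling law of the error
\[
Z=\sqrt n\,(\vt-m)
\]
are close to the same normal law. This argument is not available when $p^2/n$ is large. The next result compares the two laws directly.

\begin{theorem}\label{TLip}
Suppose also $(\mathcal L_+)$. For every $1$-Lipschitz function $g:\R^p\to\R$,
\begin{align}
\E\,\bigl|\E\{g(Z)\mid\vt\}-\E\{g(Z)\mid\Y\}\bigr|^2&\le C(p/n)^{1/2},\label{lip}\\
\E\int_\R\bigl|\P\{g(Z)\le t\mid\vt\}-\P\{g(Z)\le t\mid\Y\}\bigr|^2dt&\le C(p/n)^{1/4}.\label{cramer}
\end{align}
\end{theorem}

Each conditional mean in \eqref{lip} may be of order $\sqrt p$, as for $g(z)=|z|$. Their difference is nevertheless small.

The integral in \eqref{cramer} dominates the cube of the L\'evy distance between the two laws. This has the following consequence when $p/n\to0$. Let $\hat t$ be the posterior $(1-\alpha)$-quantile of $g(Z)$, and let $\eta=(p/n)^{1/16}$. The L\'evy distance exceeds $\eta$ with probability at most $C\eta$. Hence, in $\Pi$-probability,
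\[
\P_\theta\{g(Z)\le\hat t+\eta\}\ge1-\alpha-o(1),\qquad \P_\theta\{g(Z)<\hat t-\eta\}\le1-\alpha+o(1).
\]
This applies, for instance, to credible balls in any seminorm dominated by the Euclidean norm. We do not claim that the exponents in \eqref{interval} and in Theorems~\ref{TCover} and \ref{TLip} are optimal.

\subsection{Examples and the critical dimension}\label{Scrit}

\subsubsection{Smooth i.i.d.\ families}

\begin{proposition}\label{Pex}
Assume $(\mathcal I)$, $(\Pi)$, and the following.
\begin{enumerate}
\item[(i)] The Hellinger distance between $P_\theta$ and $P_{\theta_1}$ is at least $|\theta-\theta_1|/K$ on $\Theta$.
\item[(ii)] The function $\ell$ is $C^3$ in $\theta$. There are matrices $M(y)\ge0$ such that, with $|v|_y^2=v^\T M(y)v$,
\[
|\nabla^j\ell(y,\theta)[v_1,\dots,v_j]|\le|v_1|_y\cdots|v_j|_y,\qquad j=1,2,3,
\]
and $\E_\theta\exp(|v|_{Y_1}^2/K)\le2$ for all $\theta\in\Theta$ and unit $v$.
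\item[(iii)] With $\Pi$-probability at least $1-Ke^{-p/K}$, one has $\pi>0$ and $\|\nabla^2\log\pi\|_\op\le Kp$ on the ball of radius $1/K$ around $\vt$.
\end{enumerate}
Then there is $c=c(K)>0$ such that for $p\le cn$ the conditions $(ED)$, $(\mathcal L)$, $(\mathcal L_+)$ hold with a constant depending only on $K$.
\end{proposition}

Let $\Theta$ be a ball of fixed radius, and consider regression on a standard normal covariate $X\in\R^p$. Logistic regression satisfies (ii) with $M=CXX^\T$. So does linear regression with Student or Cauchy errors, whose log-likelihood is not concave. In these models $(\mathcal I)$ and (i) follow by restricting to the event that $X^\T\theta$ and $X^\T\theta_1$ are bounded and $|X^\T(\theta-\theta_1)|\ge|\theta-\theta_1|/2$.

For the prior, fix $R>2$ such that $\{|\theta|\le R\}\subset\Theta$. Start from any density whose logarithm is $C^2$, with gradient and Hessian of norm at most $Cp$ on this ball, and which gives mass at least $1-e^{-p/C}$ to $\{|\theta|\le R-2\}$. Multiply it by $e^{-\omega(|\theta|)}$ and normalize. Here $\omega\ge0$ is fixed, is smooth on $[0,R)$, vanishes on $[0,R-1]$, equals $1/(R-t)$ near $R$, and is infinite from $R$ on. The resulting prior satisfies $(\Pi)$ and (iii). The cutoff serves to suppress boundary terms, and it changes the prior by an exponentially small amount in total variation.

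For large $R$ this covers $\mathcal N(0,I_p/(\lambda p))$. It also covers hierarchical priors in which $\lambda$ has a log-concave density on a fixed interval $[\lambda_0,\lambda_1]\subset(0,\infty)$, so the signal strength need not be known. Indeed, the Hessian of the log-density is then $-p\,\E(\lambda\mid\theta)I_p+p^2\Var(\lambda\mid\theta)\theta\theta^\T$. The factor $\lambda^{p/2}$ makes the law of $\lambda$ given $\theta$ strongly log-concave, so $\Var(\lambda\mid\theta)\le2\lambda_1^2/p$.

\subsubsection{A model in which the MLE fails everywhere}

Observe $(X,X^\T\beta+e^\tau\zeta)$, where $(X,\zeta)$ is standard normal in $\R^p$ and $\theta=(\beta,\tau)$ lies in a fixed ball. Take any of the priors above. Conditions $(ED)$ and $(\mathcal I)$ are immediate. The Hessian of $L/n$ is linear in the empirical second moment matrix of $(X,\zeta)$, which is within $C\eps$ of $I_p$ in operator norm with probability at least $1-2e^{-p}$. This gives $(\mathcal L)$ for $p\le cn$, with the MLE from $\Y'$ as the pilot. Hence Theorems~\ref{TFisher}--\ref{TCover} apply.

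With independent $Q\sim\chi^2_{n-p+1}$ and $Q_1\sim\chi^2_{p-1}$, the unconstrained MLE satisfies
\[
\tilde\tau-\tau=\tfrac12\log(Q/n),\qquad 2\{L(\tilde\theta)-L(\theta)\}=Q_1+Q-n-n\log(Q/n).
\]
For $\sqrt n\ll p\ll n$ it follows that $\sqrt n(\tilde\tau-\tau)\sim-p/(2\sqrt n)$, and that the likelihood ratio statistic exceeds $Q_1$ by $(1+o_P(1))p^2/(2n)$. So the classical Fisher expansion fails at every $\theta$, and the classical Wilks Theorem fails at every $\theta$ when $p\gg n^{2/3}$.

\subsubsection{Sharpness}

We use the Gaussian computation of \cite{Fr,Jo}. Let $P_\theta=\mathcal N(\theta,I_p)$ and $\Pi=\mathcal N(0,I_p/p)$, cut off at $R=20$. All five conditions hold for every $p\le n$. We omit the exponentially small effect of the cutoff. With $\kappa=p/(n+p)$ and $\zeta=\sqrt p\,\vt$,
\[
\Sigma=I_p/(n+p),\qquad \sqrt{n+p}\,(m-\vt)=\sqrt{1-\kappa}\,\xi-\sqrt\kappa\,\zeta ,
\]
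where $\xi$ and $\zeta$ are independent and standard normal. This has three consequences.

\emph{The expansions have the optimal order.} If $\psi$ consists of $k$ coordinates, the left side of \eqref{fisher} equals $k\kappa$. Also $\E(T_1-|\xi|^2+p)^2=4\kappa p\asymp p^2/n$.

\emph{The condition $p=o(n)$ cannot be relaxed.} Let $\kappa\to\kappa_0>0$. Under $\Pi$, the coverage of $\mathcal C_1(\alpha)$ converges in law to the nondegenerate variable
\[
\Phi\Bigl(\frac{\Phi^{-1}(1-\alpha)-\kappa_0\gamma}{\sqrt{1-\kappa_0^2}}\Bigr),\qquad\gamma\sim\mathcal N(0,1),
\]
where $\Phi$ is the standard normal distribution function. For $g(z)=z_1$ the left side of \eqref{lip} equals $\kappa(1-\kappa)$.

\emph{An exceptional set is unavoidable.} If $p\gg n^{2/3}$, the coverage of $\mathcal C_1(\alpha)$ tends to one at $\theta=0$ and to zero when $|\theta|^2=2$. Further, $|\E(Z\mid\vt)|$ is typically of order $p/\sqrt n$, so one cannot insert a supremum over $g$ inside the expectation in \eqref{lip}.

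For \eqref{fisher}, no other method avoids the exceptional set either. In the Gaussian shift model with $p\gg\sqrt n$, there are functionals with bounded first and second derivatives for which no estimator is root-$n$ consistent uniformly on the unit ball \cite{KZ}.

Finally, the example of \cite{PS}, with critical dimension $n^{1/3}$, does not conflict with our results. There each observation informs a single coordinate, and the moments of the standardized score grow with $p$.

\section{Auxiliary results and proofs}\label{Sproofs}

We write $X=O(b)$ if $\|X\|_q\le C_qb$ for every $q\ge1$. Such bounds can be added and multiplied, and they are preserved by conditional expectations. We call $X$ \emph{moderate} if $X=O(n^A)$ for some fixed $A$, and \emph{negligible} if this holds for every $A<0$, with constants depending on $A$. An event is negligible if its probability is. Since $p\ge(\log n)^2$, the event in $(\mathcal L)$ has a negligible complement.

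By Scheff\'e's lemma and the uniform integrability provided by $(ED)$, the density $e^{\ell}$ is twice, and $e^\ell\nabla\ell\nabla\ell^\T$ is once, continuously differentiable as a map from $\Theta$ to $L^1$. Consequently, for bounded $\varphi$,
\begin{equation}\label{diff}
\nabla\E_\theta\varphi(Y_1)=\E_\theta(\varphi\nabla\ell),\qquad\nabla^2\E_\theta\varphi(Y_1)=\E_\theta\{\varphi(\nabla^2\ell+\nabla\ell\nabla\ell^\T)\}.
\end{equation}
Also $\E_\theta\nabla\ell=0$ and $\E_\theta\nabla^2\ell=-F(\theta)$. The matrices $F$ and $F^{-1}$ are $C^1$, bounded by $C$, and $C$-Lipschitz in operator norm.

Bernstein's inequality and a $1/4$-net of the sphere give $\|\nabla^2L+nF\|_\op\le C\{\sqrt{n(p+t)}+p+t\}$ with probability at least $1-2e^{-t}$. Together with $(ED)$ and $(\Pi)$, this yields
\begin{equation}\label{basic}
|\nabla L|+|\nabla\Lambda|=O(n\eps),\qquad\|\nabla^2L+nF\|_\op+\|\nabla^2\Lambda+nF\|_\op=O(n\eps).
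\end{equation}

\subsection{Two tools for the posterior}

The function $\pi e^L$ is $C^1$ with compact support. Hence every vector field $V(\theta,\Y)$ that is locally Lipschitz in $\theta$ satisfies the Stein identity
\begin{equation}\label{stein}
\Ec(\dv V+V^\T\nabla\Lambda)=0 .
\end{equation}

Let $\mu,\mu'$ be the posteriors given $\Y,\Y'$, and let $\mu_U,\mu_U'$ be these measures conditioned on $U$. Let $\Omega$ be the $\Y$-measurable event on which $\mu(U^c)\le n^{-2}$, $\mu'(U^c)\le n^{-2}$, and the requirements on $U$ in $(\mathcal L)$ hold, together with $(\mathcal L_+)$ if it is assumed. By Markov's inequality, $\Omega^c$ is negligible. Define the $\Y'$-measurable event $\Omega'$ in the same way, using only $\Lambda'$ and $\mu'$.

Caffarelli's theorem \cite{Caf} states that a law with convex support and negative log-density of Hessian at least $\lambda I_p$ is a $\lambda^{-1/2}$-Lipschitz image of $\mathcal N(0,I_p)$. On $\Omega$ it applies to $\mu_U$ and $\mu_U'$ with $\lambda=n/K$. In particular, both measures satisfy
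\begin{equation}\label{conc}
\int\exp\Bigl(H-\int H\,d\mu_U\Bigr)d\mu_U\le\exp\{K\operatorname{Lip}(H)^2/(2n)\}.
\end{equation}

\begin{lemma}\label{LPoin}
Let $H(\theta,\Y)$ take values in a Euclidean space and be $C^1$ in $\theta$ on $\{\pi>0\}$. For every $q\ge1$ there is a negligible number $\eta_q$, independent of $H$, such that
\[
\|H-\Ec H\|_q\le C_qn^{-1/2}\|\nabla H\|_q+\eta_q\|H\|_{2q}.
\]
The same holds for $H(\theta,\Y')$ and $\E'$.
\end{lemma}

\begin{proof}
For independent standard normal vectors $\gamma,\gamma_1$, Pisier's inequality \cite{Pi} gives
\[
\|G(\gamma)-\E G(\gamma)\|_q\le2\|\nabla G(\gamma)\gamma_1\|_q\le C_q\|\nabla G(\gamma)\|_q .
\]
Put $c=\int H\,d\mu_U$ on $\Omega$ and $c=0$ otherwise. By Caffarelli's theorem, on $\Omega$,
\[
\int|H-c|^qd\mu_U\le(C_q/\sqrt n)^q\int|\nabla H|^qd\mu_U .
\]
The event $B=\Omega^c\cup\{\vt\notin U\}$ is negligible. Since $|c|\le2\Ec|H|$, we have $\|(H-c)1_B\|_q\le3\|H\|_{2q}\P(B)^{1/(2q)}$. Finally, $\|H-\Ec H\|_q\le2\|H-c\|_q$. For $\Y'$ use $\Omega'$.
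\end{proof}

Below, the lemma is applied to moderate functions, and its last term is absorbed into the other bounds. Define
\[
x=\vt-m,\qquad\hat F=F(m),\qquad\rho=\nabla\Lambda+n\hat Fx .
\]

\begin{lemma}\label{LMom}
Uniformly over $\Y$-measurable unit vectors $a$,
\[
a^\T x=O(n^{-1/2}),\qquad a^\T\rho=O(\eps\sqrt n),\qquad a^\T\nabla\Lambda=O(\sqrt n).
\]
Moreover, $|x|=O(\eps)$, $|\rho|=O(p)$, $\|\hat F-F\|_\op=O(\eps)$, and $\|\Sigma^{-1}-n\hat F\|_\op=O(n\eps)$. The same bounds hold for the quantities $x',\hat F',\rho'$ defined from $\Y'$.
\end{lemma}

\begin{proof}
Lemma~\ref{LPoin} gives the bounds on $x$, and hence the bound on $\hat F-F$. By \eqref{stein}, $\Ec\rho=0$, and by \eqref{basic}, $\|\nabla\rho\|_\op=O(n\eps)$. So Lemma~\ref{LPoin} gives the bounds on $\rho$, and the bound on $a^\T\nabla\Lambda$ follows.

By \eqref{stein} again, $\Ec(\nabla\Lambda\,x^\T)=-I_p$. Therefore $n\hat F\Sigma-I_p=\Ec(\rho x^\T)$. Testing this matrix on its leading singular vectors, which are $\Y$-measurable, shows that its operator norm is $O(\eps)$. The Cauchy--Schwarz inequality gives $\Sigma^{-1}\le\Ec(\nabla\Lambda\nabla\Lambda^\T)$, so $\|\Sigma^{-1}\|_\op=O(n)$. It remains to write $\Sigma^{-1}-n\hat F=(I_p-n\hat F\Sigma)\Sigma^{-1}$.
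\end{proof}

\subsection{Proof of Theorem \ref{TFisher}}

For a nonrandom $C^1$ field $v$, put $\Div v=\dv v+v^\T\nabla\log\pi$. If $|v|+\|\nabla v\|_\op\le C$, then $\Div v$ can be of order $p$ at individual points. Under the prior it is much smaller:
\begin{equation}\label{iso}
\E(\Div v)^2=\E\bigl[\tr\{(\nabla v)^2\}-v^\T(\nabla^2\log\pi)v\bigr]\le Cp .
\end{equation}
For smooth $v$, integration by parts gives $\E(\Div v)^2=-\E\,v^\T\nabla\Div v$, while
\[
v^\T\nabla\Div v=\Div\{(\nabla v)v\}-\tr\{(\nabla v)^2\}+v^\T(\nabla^2\log\pi)v .
\]
The first term on the right has mean zero, which proves \eqref{iso}. The $C^1$ case follows by mollification.

Let $R=\sqrt n(\bar\psi-\breve\psi)$ and $v_j=F^{-1}\nabla\psi_j$. By \eqref{basic},
\[
\nabla R_j=-n^{-1/2}\{(\nabla^2L+nF)v_j+(\nabla v_j)^\T\nabla L\}=O(\eps\sqrt n).
\]
Hence $R_j-\Ec R_j=O(\eps)$ by Lemma~\ref{LPoin}. By \eqref{stein},
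\[
\Ec R_j=-n^{-1/2}\,\Ec(v_j^\T\nabla L)=n^{-1/2}\,\Ec\Div v_j ,
\]
and \eqref{iso} gives $\|\Ec R_j\|_2\le C\eps$. Summing over $j$ proves \eqref{fisher}.

Now assume $JJ^\T\ge K^{-1}I_k$. Let $X=\sqrt n(\psi-\bar\psi)$, so that $|X|=O(\sqrt k)$ by Lemma~\ref{LPoin}. Let $u_1,\dots,u_k$ be the columns of $u=F^{-1}J^\T\Gamma^{-1}$. Then $Ju=I_k$, and each $u_j$ satisfies \eqref{iso}. Applying \eqref{stein} to $\varphi(X)u_j$ for a test function $\varphi$ gives
\[
\Ec\nabla\varphi(X)=-\Ec\{\varphi(X)S\},\qquad S_j=n^{-1/2}(\Div u_j+u_j^\T\nabla L).
\]
So the posterior law of $X$ has the score $\E(S\mid X,\Y)$. Put $\hat\Gamma=\Gamma(m)$. Since $n^{-1/2}u^\T\nabla L=-\Gamma^{-1}(X+R)$,
\[
S+\hat\Gamma^{-1}X=n^{-1/2}(\Div u_j)_{j\le k}-\Gamma^{-1}R+(\hat\Gamma^{-1}-\Gamma^{-1})X .
\]
We have $\|\hat\Gamma-\Gamma\|_\op=O(\eps)$, so this vector has second moment at most $Ck\eps^2$. The Gaussian logarithmic Sobolev inequality and Pinsker's inequality yield
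\[
\E\bigl\|\Pi_\psi(\cdot\mid\Y)-\mathcal N(\bar\psi,\hat\Gamma/n)\bigr\|_{TV}^2\le C\,\E|S+\hat\Gamma^{-1}X|^2\le Ck\eps^2 .
\]
By Pinsker's inequality again, the squared distance between $\mathcal N(\bar\psi,\hat\Gamma/n)$ and $\mathcal N(\breve\psi,\Gamma/n)$ is at most $C(|R|^2+k\|\hat\Gamma-\Gamma\|_\op^2)$. This proves \eqref{bvm}.

For $k=1$, the distance in \eqref{bvm} exceeds $t$ with probability at most $C\eps^2/t^2$. Otherwise $|\Phi\{\sqrt{n/\Gamma}\,(\psi_\alpha-\breve\psi)\}-\alpha|\le t$ for all $\alpha$. Under each $\P_\theta$, the Berry--Esseen theorem shows that $\sqrt{n/\Gamma}\,(\psi-\breve\psi)$ is within $C/\sqrt n$ of the standard normal law in Kolmogorov distance. Taking $t=\eps^{2/3}$ gives \eqref{interval}. \qed

\subsection{Proof of Theorem \ref{TWilks}}

Apply \eqref{stein} to $V=(nF)^{-1}\nabla L$. With $b=\sum_i(\partial_iF^{-1})e_i+F^{-1}\nabla\log\pi$, where $e_i$ are the coordinate vectors, we obtain the exact identity
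\[
\Ec(|\xi|^2-p)=-\Ec N,\qquad N=\frac1n\sum_{i=1}^n\bigl[\tr\{F^{-1}\nabla^2\ell(Y_i,\vt)\}+p+b^\T\nabla\ell(Y_i,\vt)\bigr].
\]
We estimate $N$ by conditioning on $\vt$ instead of $\Y$. The vector $b$ depends only on $\vt$, and $|b|=O(p)$. Given $\vt$, the summands are independent and centred, and each is $O(p)$. By the Marcinkiewicz--Zygmund inequality, $N=O(p/\sqrt n)$. Therefore
\begin{equation}\label{key}
\Ec|\xi|^2=p+O(p/\sqrt n).
\end{equation}

Next, by \eqref{basic} and the Lipschitz property of $F^{-1}$,
\[
|\nabla(|\xi|^2+2L)|\le2\bigl|(\nabla^2L+nF)(nF)^{-1}\nabla L\bigr|+C|\nabla L|^2/n=O(p).
\]
For a fixed $\theta_0\in\Theta$, the difference $L-L(\theta_0)$ is moderate by Taylor's formula and $(ED)$. Lemma~\ref{LPoin} thus gives $|\xi|^2-\Ec|\xi|^2-T_2=O(p/\sqrt n)$. Together with \eqref{key}, this is the claim for $j=2$.

The functions $T_1-T_2$ and $T_3-T_2$ have posterior mean zero. By Lemma~\ref{LMom} and $(\Pi)$,
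\[
\nabla(T_1-T_2)=2\{(\Sigma^{-1}-n\hat F)x+\rho-\nabla\log\pi\}=O(p),\qquad\nabla(T_3-T_2)=-2\nabla\log\pi=O(p).
\]
Lemma~\ref{LPoin} completes the proof once we know that $\log\pi(\vt)$ is moderate. For the lower tail, $\Pi(\pi<e^{-t})\le(2n)^pe^{-t}$. For the upper tail, the set $\{\pi>e^t\}$ has volume at most $e^{-t}$, so the H\"older and $L^1$ Sobolev inequalities give
\[
\Pi(\pi>2e^t)\le2\int(\pi-e^t)_+\le2e^{-t/p}\int|\nabla\pi|\le2Kp\,e^{-t/p}.
\]
Hence $\log\pi(\vt)=O(p\log n)$. \qed

\subsection{Proof of Theorem \ref{TCover}}

Let $X_j=T_j/\sqrt{2p}$ and $X_0=(|\xi|^2-p)/\sqrt{2p}$. By Theorem~\ref{TWilks}, $X_j-X_0=O(\eps)$. Let $d_j$ be the Kolmogorov distance between the posterior law of $X_j$ and $\mathcal N(0,1)$.

The function $Q=x^\T\Sigma^{-1}x+x^\T\nabla\Lambda$ has posterior mean zero by \eqref{stein}, and
\[
\nabla Q=2(\Sigma^{-1}-n\hat F)x+\rho+(\nabla^2\Lambda+n\hat F)x=O(p).
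\]
Also $\nabla T_1=O(n\eps)$. Lemma~\ref{LPoin} gives $Q=O(p/\sqrt n)$ and $T_1=O(\sqrt p)$. For Lipschitz $\varphi$, the identity \eqref{stein} with $V=\varphi(X_1)x$ reads
\[
\Ec\{\varphi'(X_1)-X_1\varphi(X_1)\}=-\Ec\{\varphi'(X_1)T_1\}/p-\Ec\{\varphi(X_1)Q\}/\sqrt{2p}.
\]
The solutions of the normal Stein equation for half-lines satisfy $|\varphi|,|\varphi'|\le1$. Hence $d_1=O(p^{-1/2}+\eps)=O(\delta^2)$.

We have $d_j\le d_1+\delta+\P(|X_j-X_1|>\delta\mid\Y)$. So by Markov's inequality the event
\[
B=\{d_j>3\delta\}\cup\{|X_j-X_0|>\delta\}
\]
satisfies $\P(B)\le C_q\delta^q$ for every $q$. Outside $B$, for all $\alpha$,
\[
\Phi(X_0)\le1-\alpha-4\delta\ \Longrightarrow\ \vt\in\mathcal C_j(\alpha)\ \Longrightarrow\ \Phi(X_0)\le1-\alpha+4\delta .
\]
By Lemma~\ref{LCLT}, the coverage error at $\theta$ is therefore at most $C\delta+\P_\theta(B)$, uniformly in $\alpha$. Finally, $\int\P_\theta(B)^q\,\Pi(d\theta)\le\P(B)$. \qed

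\subsection{The effect of one observation on the posterior}

From here until the end of the proof of Theorem~\ref{TLip}, assume $(\mathcal L_+)$. Put
\[
\Delta=m-m',\qquad s=\nabla\ell(Y_n,\vt),\qquad s'=\nabla\ell(Y_n,m'),\qquad\Dd H=\Ec H-\E'H .
\]
Given $(\vt,\Y')$, the observation $Y_n$ has law $P_\vt$. Thus, by $(ED)$ and $|x'|=O(\eps)$, every $(\vt,\Y')$-measurable vector $w=O(1)$ satisfies
\begin{equation}\label{indep}
w^\T s=O(1),\qquad w^\T(s-s')=O(\eps).
\end{equation}

\begin{lemma}\label{LOne}
Let $H=H(\vt,\Y')$ be moderate and $H-\E'H=O(b)$, where $1/n\le b\le1$.
\begin{enumerate}
\item[(a)] If $H$ is vector valued, then $\Dd H=O(b/\sqrt n)$.
\item[(b)] If $H$ is scalar and $C^1$ in $\theta$, then $\Dd H=s'^\T(n\hat F')^{-1}\E'\nabla H+O(b\eps/\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by duality. Fix $q\ge2$ and let $t=q/(q-1)$. For a bounded function $\varphi(\Y)$ with values in the same space as $H$, put $u(\theta)=\int\varphi(\Y',y)P_\theta(dy)$. By $(ED)$, $|As|=O(|A|)$ for every matrix $A$, also conditionally on $(\vt,\Y')$. So \eqref{diff} and H\"older's inequality give $\|\nabla u\|_t\le C_q\|\varphi\|_t$. For scalar $\varphi$ they also give $\|\nabla^2u\|_t\le C_q\sqrt p\,\|\varphi\|_t$, because $|\nabla^2u|\le\sqrt p\,\|\nabla^2u\|_\op$. The same bounds hold with $2t$ in place of $t$. Below, $\eta$ denotes negligible numbers.

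(a) By Lemma~\ref{LPoin} for $u$,
\[
\E(\varphi^\T\Dd H)=\E\{(u-\E'u)^\T(H-\E'H)\}\le C_qbn^{-1/2}\|\varphi\|_t+\eta\|\varphi\|_{2t}.
\]
By truncation, the resulting inequality extends to $\varphi=|N|^{q-2}N$ with $N=\Dd H$. As $N$ is moderate, we get $\|N\|_q^q\le C_qbn^{-1/2}\|N\|_q^{q-1}+\eta$, which proves (a).

(b) Let $c=\E'\{(H-\E'H)x'\}$. Testing $c$ on its own direction and using Lemma~\ref{LMom} gives $|c|=O(b/\sqrt n)$. Put $N=\Dd H-c^\T\Ec s$ and $a=\E'\nabla u$. By \eqref{diff},
\[
\E(\varphi\,c^\T s)=\E(c^\T a)=\E\{a^\T x'(H-\E'H)\}.
\]
Therefore $\E(\varphi N)=\E\{(u-\E'u-a^\T x')(H-\E'H)\}$. Applying Lemma~\ref{LPoin} to $u-a^\T x'$ and then to $\nabla u$ gives
\[
\|u-\E'u-a^\T x'\|_t\le C_q\frac{\sqrt p}{n}\|\varphi\|_t+\eta\|\varphi\|_{2t}.
\]
As in (a), $N=O(b\eps/\sqrt n)$. By \eqref{indep}, it follows that $\Dd H=c^\T s'+O(b\eps/\sqrt n)$.

Finally, the Stein identity for $\mu'$ gives
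\[
\E'\nabla H=-\E'\{(H-\E'H)\nabla\Lambda'\}=n\hat F'c-\E'\{(H-\E'H)\rho'\}.
\]
The last vector is $\Y'$-measurable, and its norm is $O(b\eps\sqrt n)$ by Lemma~\ref{LMom}. One more use of \eqref{indep} proves (b).
\end{proof}

Part (a) with $H=\vt$, combined with Lemma~\ref{LMom}, gives
\begin{equation}\label{delta}
|\Delta|=O(\eps/\sqrt n),\qquad\Delta^\T\nabla\Lambda=O(\eps).
\end{equation}
Part (b) with $H=a^\T\vt$ gives, uniformly over $\Y'$-measurable vectors with $|a|\le1$,
\begin{equation}\label{lin}
a^\T(n\Delta-\hat F'^{-1}s')=O(\eps),\qquad n\,a^\T\Delta=O(1).
\end{equation}
We shall need \eqref{lin} for directions that depend on $\vt$, with no smoothness. The next lemma provides this.

\begin{lemma}\label{LTrans}
Let $N(\theta,\Y)$, $\theta\in\R^p$, be such that $\sup_\theta|N(\theta,\Y)|$ is moderate. Suppose that $N(\tau(\Y'),\Y)=O(b)$ uniformly over measurable maps $\tau$, where $b\ge1/n$. Then $N(\vt-t\Delta,\Y)=O(b)$ uniformly in $t\in[0,1]$.
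\end{lemma}

\begin{proof}
A draw from $\mu'$ can be written as a function of $\Y'$ and an independent uniform variable. Hence $\E\int|N(\theta,\Y)|^{q}\mu'(d\theta)\le C_qb^q$ for every $q$.

Work on $\Omega$. The density $d\mu_U/d\mu_U'$ is proportional to $e^{\ell(Y_n,\cdot)}$. By Jensen's inequality, $(\mathcal L_+)$, and \eqref{conc}, its norm in $L^2(\mu_U')$ is at most $C$. The covariance of $\mu_U'$ is at most $(K/n)I_p$, so the means of $\mu_U$ and $\mu_U'$ differ by at most $C/\sqrt n$. They are within $2/n$ of $m$ and $m'$ respectively. Thus $|\Delta|\le C/\sqrt n$ on $\Omega$. We may assume $C/\sqrt n<r$, since otherwise $p$ and $n$ are bounded and the claim is trivial. Then $\vt$ and $\vt-t\Delta$ both lie in $U$ outside a negligible event.

Since $\Ec\nabla\Lambda=0$, the vector $\int\nabla\Lambda\,d\mu_U=-\Ec(\nabla\Lambda\,1_{U^c})/\mu(U)$ is negligible. After discarding a negligible $\Y$-measurable event, its norm is at most one. The function $\Delta^\T\nabla\Lambda$ is $C\sqrt n$-Lipschitz on $U$, so \eqref{conc} gives $\int e^{2t\Delta^\T\nabla\Lambda}d\mu_U\le C$.

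By concavity, $\Lambda(\theta+t\Delta)-\Lambda(\theta)\le t\Delta^\T\nabla\Lambda(\theta)$ when both points are in $U$. A change of variables and two applications of the Cauchy--Schwarz inequality now give
\[
\int_{U\cap(U+t\Delta)}|N(\theta-t\Delta,\Y)|^q\mu_U(d\theta)\le\int|N|^qe^{t\Delta^\T\nabla\Lambda}d\mu_U\le C\Bigl(\int|N|^{4q}d\mu'\Bigr)^{1/4}.
\]
Take expectations. The discarded events contribute a negligible amount.
\end{proof}

\subsection{Proof of Theorem \ref{TLip}}

By uniform approximation we may assume that $g$ is smooth, and we may take $g(0)=0$. Define
\[
G=g(Z),\qquad G'=g(\sqrt n\,x'),\qquad f(\vt)=\E(G\mid\vt),\qquad h=\Ec G,\qquad h'=\E'G'.
\]
We show that $h$ is nearly a function of $\vt$, and that $f(\vt)$ is nearly a function of $\Y$. An exact identity then forces them to be close.

Let $w_t=\nabla g\{\sqrt n(\vt-t\Delta-m')\}$, so that $|w_t|\le1$ and
\begin{equation}\label{incr}
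G-G'=-\sqrt n\int_0^1\Delta^\T w_t\,dt .
\end{equation}
By \eqref{lin} and Lemma~\ref{LTrans}, we have $n\Delta^\T w_t=O(1)$ and $w_0^\T(n\Delta-\hat F'^{-1}s')=O(\eps)$. Since $w_0$ is $(\vt,\Y')$-measurable, \eqref{indep} turns this into
\begin{equation}\label{wt}
n\Delta^\T w_t=O(1),\qquad n\Delta^\T w_0=s^\T F^{-1}w_0+O(\eps).
\end{equation}
Write $\partial_\Delta$ for the derivative in $\theta$ in the direction $\Delta$, so that $\partial_tw_t=-\partial_\Delta w_t$. For a $C^1$ field $\Psi$, the identity \eqref{stein} with $V=(\Psi^\T w_t)\Delta$ gives
\begin{equation}\label{shift}
\frac d{dt}\Ec(\Psi^\T w_t)=\Ec\bigl[\{\partial_\Delta\Psi+(\Delta^\T\nabla\Lambda)\Psi\}^\T w_t\bigr].
\end{equation}
No second derivative of $g$ appears here.

\medskip\noindent\emph{Step 1: $h$ is nearly a function of $\vt$.}
Use \eqref{shift} with $\Psi=\Delta$. By \eqref{delta} and \eqref{wt}, $\Ec(\Delta^\T w_t)=\Delta^\T\Ec w_0+O(\eps/n)$. Let $a=\E'w_0$. Lemma~\ref{LOne}(a) gives $\Ec w_0-a=O(n^{-1/2})$. So by \eqref{delta} and \eqref{incr},
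\[
\Ec(G-G')=-\sqrt n\,a^\T\Delta+O(\eps/\sqrt n).
\]
On the other hand, $G'-h'=O(1)$ by Lemma~\ref{LPoin}, and $\E'\nabla G'=\sqrt n\,a$. Lemma~\ref{LOne}(b) and \eqref{lin} give
\[
\Dd G'=\sqrt n\,a^\T\Delta+O(\eps/\sqrt n).
\]
The leading terms cancel, and $h-h'=\Ec(G-G')+\Dd G'=O(\eps/\sqrt n)$. The statistic $h$ is symmetric in the observations. The Efron--Stein inequality, applied given $\vt$, yields
\begin{equation}\label{hstab}
\E\Var(h\mid\vt)\le n\,\E(h-h')^2\le C\eps^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the gradient of $f$ is small in a weak sense.}
Differentiate $f$ under the integral sign. By symmetry and $\E(G's\mid\vt)=0$,
\[
\nabla f(\vt)=\E(\sqrt n\,w_1+G\nabla L\mid\vt)=\E\{\sqrt n\,w_1+n(G-G')s\mid\vt\}.
\]
The first expression shows that $|f|+|\nabla f|\le Cn^2$ on $\Theta$.

Let $\tilde\Y$ be a second sample from $P_\vt^{\otimes n}$, independent of $\Y$ given $\vt$, with log-likelihood $\tilde L$. Let $V=V(\vt,\tilde\Y)$ be a field that is smooth in $\theta$, with $[V]=\|V\|_2+n^{-1/2}\|\nabla V\|_2$ finite. We claim that
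\begin{equation}\label{weak}
|\E(V^\T\nabla f)|\le C\eps\sqrt n\,[V].
\end{equation}
By \eqref{incr},
\[
n^{-1/2}\,\E(V^\T\nabla f)=A(1)-\int_0^1B(t)\,dt,\qquad A(t)=\E(V^\T w_t),\quad B(t)=\E\{(V^\T s)(n\Delta^\T w_t)\}.
\]
Given $\vt$, the field $V$ is independent of $Y_n$. Hence $(ED)$ implies
\[
\|V^\T s\|_2\le C[V],\qquad\|\nabla(V^\T s)\|_2\le\|(\nabla V)^\T s\|_2+\|\nabla^2\ell(Y_n,\vt)V\|_2\le C\sqrt n\,[V].
\]
The identity \eqref{shift} also holds conditionally on $(\Y,\tilde\Y)$, with $\Lambda+\tilde L$ in place of $\Lambda$. By \eqref{delta} and conditional independence, $\Delta^\T\nabla(\Lambda+\tilde L)=O(\eps)$. Take $\Psi=V$, and then $\Psi=(V^\T s)\,n\Delta$. The Cauchy--Schwarz inequality, \eqref{delta}, and \eqref{wt} give
\[
\Bigl|\frac{dA}{dt}\Bigr|+\Bigl|\frac{dB}{dt}\Bigr|\le C\eps[V].
\]
At $t=0$, both $V$ and $w_0$ are functions of $(\vt,\Y',\tilde\Y)$, and given these variables $ss^\T$ has mean $F$. Thus $\E\{(V^\T s)(s^\T F^{-1}w_0)\}=A(0)$, and \eqref{wt} gives $|B(0)-A(0)|\le C\eps[V]$. This proves \eqref{weak}.

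\medskip\noindent\emph{Step 3: $f(\vt)$ is nearly a function of $\Y$.}
The inequality \eqref{weak} involves only the law of $(\vt,\tilde\Y)$. So it also holds for fields $V(\vt,\Y)$.

On $\Omega$, let $\sigma$ be the standard deviation of $f$ under $\mu_U$, and set $\sigma=0$ elsewhere. Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, with $\chi=1$ on $\{|\theta-\hat\theta|\le r\}$, and with $|\nabla\chi|\le4/r\le4\sqrt n$. On $\Omega$, apply Lemma~\ref{LDual} to $\nu=\mu_U$ with $\lambda=n/K$ and $\beta=e^{-p}$. The inequalities in that lemma are strict, so $\varphi$ can be selected measurably from a countable dense family. Put $V=\sigma\chi\nabla\varphi$ on $\Omega$ and $V=0$ elsewhere.

Then $[V]\le Cn^{-1/2}\|\sigma\|_2$. Since $\|1-\chi\|_{L^2(\mu_U)}$ is negligible on $\Omega$, and $|f|+|\nabla f|\le Cn^2$, we also have $\E(V^\T\nabla f)\ge\frac12\E\sigma^2-\eta$ with $\eta$ negligible. Now \eqref{weak} gives $\E\sigma^2\le C\eps\|\sigma\|_2+2\eta$, and so $\|\sigma\|_2\le C\eps$. The event $\Omega^c\cup\{\vt\notin U\}$ contributes a negligible amount to the variance of $f$. Therefore
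\begin{equation}\label{fstab}
\E\Var(f\mid\Y)\le C\eps^2 .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Write $f-h=(G-h)-(G-f)$. The variable $G-h$ is orthogonal to all functions of $\Y$, and $G-f$ is orthogonal to all functions of $\vt$. Hence
\[
\E(f-h)^2=\E\{(f-\Ec f)(G-h)\}+\E[\{h-\E(h\mid\vt)\}(G-f)].
\]
Lemma~\ref{LPoin} gives $\|G-h\|_2\le C$. By \eqref{hstab}, also $\|G-f\|_2\le\|G-\E(h\mid\vt)\|_2\le C$. So \eqref{hstab} and \eqref{fstab} yield $\E(f-h)^2\le C\eps$, which is \eqref{lip}.

For $\omega\ne0$, apply \eqref{lip} to the $1$-Lipschitz functions $\cos(\omega g)/\omega$ and $\sin(\omega g)/\omega$. By Plancherel's identity, the left side of \eqref{cramer} is a numerical multiple of
\[
\int_\R\omega^{-2}\,\E\bigl|\E(e^{i\omega G}\mid\vt)-\Ec e^{i\omega G}\bigr|^2d\omega\le\int_\R\min(C\eps,4\omega^{-2})\,d\omega\le C\sqrt\eps .
\]
This completes the proof. \qed

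\subsection{Proof of Proposition \ref{Pex}}

Condition $(ED)$ follows from (ii). Since $F$ is bounded and (i) holds, the Hellinger and Euclidean distances are equivalent on $\Theta$. So for $z\ge2$, any Hellinger ball of radius $zt$ in the model is covered by $(Cz)^p$ balls of radius $t$. For models with this property, the Le Cam--Birg\'e construction \cite{Bi} gives an estimator with $\P_\theta(|\hat\theta(\Y')-\theta|>r)\le Ce^{-p}$ for all $\theta$, where $r=C\eps$. When $|\hat\theta-\vt|\le r$, the set $U$ lies in the ball of radius $3r$ around $\vt$.

Chernoff's bound, together with a union bound over a $1/4$-net of the sphere and over subsets of indices, shows that with probability at least $1-3e^{-p}$,
\begin{equation}\label{subsets}
\max_{|S|=j}\Bigl\|\sum_{i\in S}M(Y_i)\Bigr\|_\op\le C\{p+j\log(en/j)\},\qquad j\in\{1,\lceil\eps n\rceil,n\}.
\end{equation}
Let $|u|\le3r$ and $\vt+u\in\Theta$. Then $\sum_i|u|_{Y_i}^2\le C\eps^2n$, so at most $\eps n$ indices satisfy $|u|_{Y_i}^2>C\eps$. Treating these indices separately, we obtain from (ii) and \eqref{subsets}
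\[
\|\nabla^2L(\vt+u)-\nabla^2L(\vt)\|_\op\le\sup_{|v|=1}\sum_i|v|_{Y_i}^2\min(2,|u|_{Y_i})\le Cn\{\eps\log(e/\eps)+\sqrt\eps\}.
\]
Also $\|\nabla^2L+nF\|_\op\le Cn\eps$ with probability at least $1-2e^{-p}$. By (iii) and the case $j=1$ of \eqref{subsets}, the prior and the last observation each change the Hessian by at most $Cp$. For small $\eps$ this proves $(\mathcal L)$. The case $j=1$ also gives $|\nabla\ell(Y_n,\cdot)|\le C\sqrt p$, and hence $(\mathcal L_+)$. \qed

\appendix

\section{A normal approximation for $|\xi|^2$}

\begin{lemma}\label{LCLT}
Under every $\P_\theta$, the Kolmogorov distance between the law of $(|\xi(\theta)|^2-p)/\sqrt{2p}$ and $\mathcal N(0,1)$ is at most $C(\sqrt\eps+p^{-1/5})$.
\end{lemma}

\begin{proof}
We use the standard martingale argument; cf.\ \cite{Po}. Let $z_i=F(\theta)^{-1/2}\nabla\ell(Y_i,\theta)$ and $S_j=\sum_{i\le j}z_i$. Then
\[
|\xi|^2-p=\frac1n\sum_i(|z_i|^2-p)+\frac2n\sum_jz_j^\T S_{j-1}.
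\]
After division by $\sqrt{2p}$, the first term has variance at most $C\eps^2$. So its modulus exceeds $\sqrt\eps$ with probability at most $C\eps$. The second term becomes $\sqrt{1-1/n}\,\sum_jd_j$, where $d_j=z_j^\T S_{j-1}/v$ and $v^2=pn(n-1)/2$.

The $d_j$ are martingale differences. Their conditional variances sum to $W=v^{-2}\sum_j|S_{j-1}|^2$, and $\E_\theta W=1$. We have $\Var_\theta|S_j|^2\le Cjp^2+2j^2p\le Cn^2p$. Hence $\E_\theta(W-1)^2\le C/p$ and $\sum_j\E_\theta d_j^4\le C/n$. The theorem of Heyde and Brown \cite{HB} bounds the Kolmogorov distance of $\sum_jd_j$ from the normal law by
\[
C\Bigl\{\sum_j\E_\theta d_j^4+\E_\theta(W-1)^2\Bigr\}^{1/5}\le Cp^{-1/5}.\qedhere
\]
\end{proof}

\section{A dual form of the Poincar\'e inequality}

The following lemma is a localized version of a standard $L^2$ argument; see \cite{CFM}.

\begin{lemma}\label{LDual}
Let $\nu$ be a probability measure on an open ball $U$ whose negative log-density is $C^2$ with Hessian at least $\lambda I_p$. Let $f$ be Lipschitz on $U$, let $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, and let $\beta>0$. Then there is $\varphi\in C_c^\infty(\R^p)$ such that
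\begin{gather*}
\int_{\operatorname{supp}\chi}\bigl(|\nabla^2\varphi|^2+\lambda|\nabla\varphi|^2\bigr)d\nu<4,\\
\int\chi\,\nabla\varphi^\T\nabla f\,d\nu>(\Var_\nu f)^{1/2}-2\lambda^{-1/2}\operatorname{Lip}(f)\,\|1-\chi\|_{L^2(\nu)}-\beta .
\end{gather*}
\end{lemma}

\begin{proof}
Extend $f$ to $\R^p$ with the same Lipschitz constant. Let $\nu_t=\nu*\mathcal N(0,tI_p)$. This law has a smooth positive density $e^{-W}$, and $\nabla^2W\ge(\lambda^{-1}+t)^{-1}I_p\ge(\lambda/2)I_p$ for small $t$. Let $\mathcal A\varphi=\tr\nabla^2\varphi-\nabla W^\T\nabla\varphi$. For $\varphi\in C_c^\infty$, integration by parts gives
\[
\int\nabla\varphi^\T\nabla f\,d\nu_t=-\int f\mathcal A\varphi\,d\nu_t,\qquad
\int(\mathcal A\varphi)^2d\nu_t=\int\bigl(|\nabla^2\varphi|^2+\nabla\varphi^\T\nabla^2W\,\nabla\varphi\bigr)d\nu_t .
\]
The set $\mathcal A(C_c^\infty)$ is dense in the mean-zero subspace of $L^2(\nu_t)$ \cite{CFM}. So we can choose $\varphi$ with
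\[
\int\Bigl(|\nabla^2\varphi|^2+\frac\lambda2|\nabla\varphi|^2\Bigr)d\nu_t\le1,\qquad\int\nabla\varphi^\T\nabla f\,d\nu_t\ge(\Var_{\nu_t}f)^{1/2}-\beta/2 .
\]
Let $k_t=d\nu/d\nu_t$. Replacing $d\nu_t$ by $\chi\,d\nu$ changes the last integral by at most
\[
(2/\lambda)^{1/2}\operatorname{Lip}(f)\,\|1-\chi k_t\|_{L^2(\nu_t)} .
\]
As $t\to0$, we have $k_t\to1$ uniformly on $\operatorname{supp}\chi$, $\|1-\chi k_t\|_{L^2(\nu_t)}\to\|1-\chi\|_{L^2(\nu)}$, and $\Var_{\nu_t}f\to\Var_\nu f$. Both claims follow for sufficiently small $t$.
\end{proof}

\end{document}
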